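# Markov Games with Decoupled Dynamics: The Price of a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stage rewards for agents with decoupled dynamics are usually chosen with two properties in mind: smoothness, which makes equilibria efficient, and a potential, which makes them learnable. We ask how much efficiency the second property costs when the designer knows the welfare function but not the dynamics. We first show that a design has a deterministic equilibrium under all dynamics exactly when it has a layered weighted potential. We then convert any $n$-agent design with price of anarchy $\rho$ into a common reward with price of anarchy at least $\rho/(\rho+n(1-\rho))$. This bound is best possible for $n\ge3$ and $\rho\le1/5$, and its order $1/n$ is best possible for every fixed $\rho<1$. Finally, in a dynamic packing game, an explicit design has price of anarchy tending to $1$, while that of every design with a potential tends to $0$.

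## I. INTRODUCTION

In teams of robots, sensors or transmitters, each agent often controls its own dynamics and interacts with the others only through rewards. Zhang et al. [1] give two stage-wise conditions for such Markov games under local policies. If the stage rewards are smooth in the sense of [2], [3], the price of anarchy (PoA) is bounded. If they have a potential, the game is a Markov potential game (MPG), and under an exploration assumption a distributed algorithm learns a Nash equilibrium (NE).

For the covering game of [1], Gairing's rule [4] meets both conditions. The linear programs that optimize the PoA of resource allocation games [3], [5] also never have to choose between them, because every design they consider is a congestion game. Recent work on decoupled dynamics [6], [7] studies learning with the rewards given. One question therefore seems not to have been asked: *for a general welfare function, how much efficiency is lost by insisting on a potential?*

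The closest results concern static cost sharing. Chen et al. [8] and Gopalakrishnan et al. [9] show that a local sharing rule which always admits a pure NE must be a generalized weighted Shapley value. For polynomial costs, Gkatzelis et al. [10] show that the Shapley value is the best such rule and that proportional sharing does better. That gap concerns local budget-balanced rules and is bounded in terms of the degree. Anagnostides et al. [11] prove a loss of a factor $2$ for deterministic, cost-oblivious, budget-feasible payments that guarantee a pure NE. We impose neither locality nor a budget, and obtain a tight gap that is linear in the number of agents.

**Our Contributions:** The designer may use arbitrary stage rewards, but must fix them before the dynamics are known. We first characterize the designs that always admit a deterministic NE (Theorem 1). This is an analogue of [8], [9] for a single arbitrary stage game.

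We then show that requiring a potential multiplies the inefficiency $1/\mathrm{PoA}-1$ by at most $n$, and that the factor $n$ is exact for $n\ge3$ (Theorem 2).

Finally, we study a dynamic packing game with capacity $B$ (Theorem 3). One design has PoA $1-O(\sqrt{\log (B+1)/B})$. Every MPG design, even a time-varying one, has PoA $O(B/n)$, which is the order achieved by paying no rewards at all. The efficient design adapts a technique of Dagan and Feldman [12] from stable learning.

## II. PROBLEM SETTINGS AND PRELIMINARIES

### A. Reward design for unknown decoupled dynamics

There are $n\ge2$ agents. Agent $i$ has a finite set $X_i$ of *footprints*, such as the areas it may cover or the frequencies it may occupy. Let $X=\prod_iX_i$. A *welfare function* is a map $v:X\to\mathbb R_{\ge0}$ that is not identically zero. A *design* is a tuple $r$ of stage rewards $r_i:X\to\mathbb R$.

An *environment* specifies a horizon $H$ and, for each agent, the following:

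- finite state and action sets $\mathcal S_i,\mathcal A_i$;
- an initial distribution and transitions $P_{i,h}(\cdot|s_i,a_i)$;
- for each stage $h$, a map $\mathcal S_i\times\mathcal A_i\to X_i$ giving the footprint $x_i^h$.

Agents use local policies $\pi_{i,h}(\cdot|s_i)$ and evolve independently. Their total rewards and the total welfare are
$$J_i(\pi)=\mathbb E^\pi\sum_{h=1}^Hr_i(x^h),\qquad W(\pi)=\mathbb E^\pi\sum_{h=1}^Hv(x^h).$$
This is the model of [1]. Rescaling the rewards to $[0,1]$ changes no equilibrium.

A NE is a profile at which no agent gains by switching to another local policy. One always exists. Indeed, take a mixed equilibrium of the finite game on deterministic policies, and replace each mixture by a local policy with the same state-action marginals.

**Definition 1 (Price of anarchy).** $\mathrm{PoA}(v,r)$ is the infimum of $W(\pi^{\rm NE})/\max_\pi W(\pi)$ over all environments with positive optimum and all their NEs.

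**Definition 2 (Stable design).** A design is *stable* if every environment has a NE in deterministic local policies.

We compare
$$\rho^\star(v)=\sup_r\mathrm{PoA}(v,r),\qquad \rho^{\rm st}(v)=\sup_{r\text{ stable}}\mathrm{PoA}(v,r).$$

**Remark 1 (Scope).** The designer knows $v$ completely, and each reward may depend on the footprints and identities of all agents. Only the environment is unknown, as is usual in reinforcement learning. Rewards that depend on past stages are not considered.

### B. Other preliminaries

For $f:X\to\mathbb R$, write $\Delta_if(x,y)=f(y_i,x_{-i})-f(x)$. An *$i$-pair* is a pair $(x,y)$ that agrees outside coordinate $i$.

A list of pairs $(x^h,y^h)_{h=1}^H$ defines a *two-track environment*, with two states and two actions per agent. The first action of agent $i$ is a sign $\sigma_i$, which its state then stores permanently. Its footprint at stage $h$ is $x_i^h$ if $\sigma_i=-1$ and $y_i^h$ if $\sigma_i=+1$. The profile $\sigma\equiv-1$ is a NE exactly when
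$$\sum_h\Delta_ir_i(x^h,y^h)\le0\quad\text{for all }i.\tag{1}$$

The next lemma is a routine tool. Sufficiency is the argument of [1, Theorem 1], and necessity is linear programming duality in the manner of [3], [13].

**Lemma 1.** *For $\rho\in(0,1]$, we have $\mathrm{PoA}(v,r)\ge\rho$ if and only if there are $\alpha_1,\dots,\alpha_n\ge0$ with*
$$\sum_i\alpha_i\Delta_ir_i(x,y)\ge v(y)-v(x)/\rho\quad\text{for all }x,y\in X.\tag{2}$$

*Proof.* Assume (2). Draw independent trajectories $(x^h)$ from a NE $\pi$ and $(y^h)$ from an optimal $\pi^\star$. By decoupling, $(y_i^h,x_{-i}^h)$ has the law induced by $(\pi_i^\star,\pi_{-i})$. Summing (2) over stages gives
$$0\ge\sum_i\alpha_i\big(J_i(\pi_i^\star,\pi_{-i})-J_i(\pi)\big)\ge W(\pi^\star)-W(\pi)/\rho .$$

If (2) is infeasible, Farkas' lemma gives $\lambda\ge0$ on $X\times X$ with
$$\sum\lambda(x,y)\Delta_ir_i(x,y)\le0\ \ \forall i,\qquad\sum\lambda(x,y)\big(v(y)-v(x)/\rho\big)>0.$$
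For each $i$ with $\Delta_ir_i\not\equiv0$, add a small mass on an $i$-pair with $\Delta_ir_i<0$. Each inequality is now strict or holds identically, so $\lambda$ may be taken rational, and then integral. List each pair $\lambda(x,y)$ times. By (1), the resulting two-track environment has a NE with welfare ratio below $\rho$. ∎

## III. STABLE DESIGNS AND LAYERED POTENTIALS

A designer might hope to avoid potentials by asking only for stability. This section shows that the weaker request adds little freedom.

**Definition 3 (Layered potential).** A design has a *layered potential* if there are an ordered partition $N_1,\dots,N_k$ of the agents, weights $w_i>0$, and functions $\phi_l:X\to\mathbb R$ such that $\phi_l$ depends only on the footprints of $N_1\cup\dots\cup N_l$ and
$$w_i\Delta_ir_i=\Delta_i\phi_l\quad\text{for all }i\in N_l .$$

With one layer and unit weights, this is the stage condition defining an MPG in [1, Definition 4]. Singleton layers give priority rules.

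**Theorem 1.** *A design is stable if and only if it has a layered potential.*

*Proof of sufficiency.* For $l=1,\dots,k$ in turn, choose deterministic policies for $N_l$ that jointly maximize $\Phi_l=\mathbb E\sum_h\phi_l(x^h)$, given the earlier layers. Later layers do not affect $\Phi_l$.

For $i\in N_l$, the function $w_ir_i-\phi_l$ depends only on $x_{-i}$. Hence $w_iJ_i-\Phi_l$ does not depend on $\pi_i$, and no deterministic deviation is profitable. Against fixed local policies, an agent faces a Markov decision process and so has a deterministic best response. The chosen profile is therefore a NE. ∎

Necessity is proved in Appendix A.

## IV. THE PRICE OF A POTENTIAL

A *common reward* gives the same function to all agents. It defines an MPG in every environment and is stable.

**Theorem 2.**

(a) *If $\mathrm{PoA}(v,r)\ge\rho>0$, there is a common reward $\phi$ with*
$$\mathrm{PoA}(v,\phi)\ge\frac{\rho}{\rho+n(1-\rho)} .$$

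(b) *For all $n\ge3$, $\rho\in(0,1/5]$ and $\epsilon>0$, there is a welfare function $v$ with*
$$\rho^\star(v)\ge\rho\qquad\text{and}\qquad\rho^{\rm st}(v)\le\frac{\rho}{\rho+n(1-\rho)}+\epsilon .$$

With $\theta=1/\rho-1$, the bound equals $1/(1+n\theta)$. Thus a potential multiplies the inefficiency $\theta$ by exactly $n$ in the worst case.

*Proof of (a).* Take $\alpha$ from Lemma 1 and set
$$\tilde r_i(x)=\alpha_ir_i(x)-\min_{z\in X_i}(\alpha_ir_i-v)(z,x_{-i}).$$
Then $\tilde r_i\ge v$ and
$$\sum_i\Delta_i\tilde r_i(x,y)\ge v(y)-(1+\theta)v(x).\tag{3}$$
Apply (3) to $y=(z,x_{-i})$, where $z$ attains the minimum. Since $\tilde r_i(y)=v(y)$, we obtain $\tilde r_i(x)\le(1+\theta)v(x)$.

Let $\phi=\max_i\tilde r_i$. The $n$ numbers $\phi(x)-\tilde r_i(x)$ lie in $[0,\theta v(x)]$, and one of them is zero. Therefore
$$\sum_i\Delta_i\phi(x,y)\ge\sum_i\Delta_i\tilde r_i(x,y)-(n-1)\theta v(x)\ge v(y)-(1+n\theta)v(x).$$
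Lemma 1 completes the proof. ∎

Part (b) uses a variant of the game below and is proved in Appendix B.

## V. APPLICATION TO THE DYNAMIC PACKING GAME

A frequency band consists of slots $1,\dots,2^D$. A *block* is a dyadic interval $\{(k-1)2^d+1,\dots,k2^d\}$ within the band, so any two blocks are nested or disjoint. The footprint of an agent is the block it requests.

Each slot can carry $B$ transmissions, where $B\in\{1,\dots,n\}$. The welfare is the number of requests that can be served:
$$v_B(x)=\max\{|T|:\ T\subseteq[n],\text{ each slot lies in at most }B\text{ of the blocks }x_i,\ i\in T\}.$$
Since $B\le v_B\le n$, every design has PoA at least $B/n$.

**Theorem 3.**

(a) *For all $n$, $D$ and $B$,*
$$\rho^\star(v_B)\ge1-\sqrt{\frac{8(1+\ln(B+1))}{B}},\qquad\text{and}\qquad\rho^\star(v_1)\ge\frac12 .$$

(b) *Let $m\ge2$ and $H>n$ be integers, and let*
$$D\ge\lceil\log_2(n+1)\rceil\,(12nH)^m.\tag{4}$$
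*Let $r^1,\dots,r^H$ be any stable designs, with $r^h$ used at stage $h$. Then some two-track environment of horizon $H$ has a deterministic NE with welfare ratio at most*
$$\frac{B}{n-\lfloor n/m\rfloor}+\frac{2n}{H-n}.$$

The theorem has three consequences.

1. Taking $m=n+1$ and $H$ large gives $\rho^{\rm st}(v_B)\to B/n$ as $D\to\infty$. In this limit, no stable design improves on constant rewards.
2. Taking $m=2$ and $H=n^2+n$ gives $\rho^{\rm st}(v_B)\le4B/n$, with blocks described by $O(n^6\log n)$ bits. For $B=\lceil\sqrt n\,\rceil$, we get $\rho^\star\to1$ and $\rho^{\rm st}\to0$.
3. For fixed $\rho\in(0,1)$, a constant $B$ gives $\rho^\star(v_B)\ge\rho$. Together with Theorem 2(a), this yields
$$\inf\{\rho^{\rm st}(v):\rho^\star(v)\ge\rho\}=\Theta(1/n).$$

**Remark 2 (Learning without a potential).** The designs in part (a) satisfy (2) with $\alpha_i=1$. As in [2], the proof of Lemma 1 then applies to any sequence of local policy profiles. The average welfare is at least $\rho$ times the difference between the optimum and the agents' total average regret. No-regret learners therefore obtain the guarantee on average without converging to a NE.

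## VI. PROOF OF THEOREM 3

Steps 1 and 2 prove part (b), and Steps 3 and 4 prove part (a).

Write $L(x)=v_1(x)$. This is the largest number of pairwise disjoint blocks in $x$, and also the number of distinct inclusion-minimal blocks in $x$. Call $x$ a *chain* if $L(x)=1$. Then $v_B=B$ on chains, and $v_B\ge L$ everywhere.

**Step 1: at some chain, nobody gains much by spreading out.**

**Lemma 2.** *Let $r$ have a layered potential, and let $M_i=\max|\Delta_ir_i|$. Let $\eta\in(0,1]$, let $m\ge2$ be an integer, and suppose $D\ge\lceil\log_2(n+1)\rceil(12n/\eta)^m$. Then there are a chain $x$ and a profile $y$ with*
$$L(y)\ge n-\lfloor n/m\rfloor,\qquad\Delta_ir_i(x,y)\le\eta M_i\ \text{ for all }i.$$

*Proof.* Rescale each reward so that $M_i\in\{0,1\}$. It suffices to obtain $\Delta_ir_i(x,y)\le\eta$ for all $i$. Put $\delta=\eta/3$ and $\Lambda=4n/\delta$.

*Merging the layers.* Let $\phi=\sum_l\tau^l\phi_l$, and let $\omega_i=\tau^lw_i$ for $i\in N_l$. Potentials of earlier layers do not depend on $x_i$, so $\Delta_i\phi/\omega_i=\Delta_ir_i+O(\tau)$. Fix $\tau>0$ so small that the error is at most $\delta$ everywhere. Then $|\Delta_i\phi|\le2\omega_i$, and hence
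$$|\phi(x)-\phi(x')|\le2\sum_{i:\,x_i\ne x_i'}\omega_i.\tag{5}$$

*Grouping the weights.* We use the shifting idea of [14]. Let $k_i=\lfloor\log_\Lambda\omega_i\rfloor$. Some residue $e$ modulo $m$ is taken by at most $\lfloor n/m\rfloor$ of the $k_i$. Set those agents aside, and group the others by $\lfloor(k_i-e)/m\rfloor$. Weights in one group differ by a factor below $\Lambda^{m-1}$. Weights in different groups differ by a factor above $\Lambda$.

*Construction.* We maintain a profile $x$ and a block $U$. Initially $U$ and all $x_i$ equal the whole band. Let $U^0,\dots,U^n$ denote distinct sub-blocks lying $\ell=\lceil\log_2(n+1)\rceil$ levels below the current $U$. Process the groups from heaviest to lightest. For group $G$:

- While some $i\in G$ has $\phi(U^i,x_{-i})-\phi(x)>\delta\omega_i$, make a *move*: replace both $x_i$ and $U$ by $U^i$.
- Then set $y_i=U^i$ for all $i\in G$, and replace $U$ by $U^0$.

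For the agents set aside, put $y_i=x_i$.

*The band is deep enough.* Each move of $G$ raises $\phi$ by more than $\delta\min_G\omega$. By (5), these moves together raise it by at most $2|G|\max_G\omega$. So $G$ makes at most $2|G|\Lambda^{m-1}/\delta$ moves, and all groups make at most $\Lambda^m/2$. Every sub-block that the construction asks for thus has depth at most $\ell(\Lambda^m/2+n)\le\ell\Lambda^m\le D$.

*Verification.* Every $x_i$ always contains $U$, so $x$ is a chain. The blocks $y_i$ of one group are disjoint, and those of later groups lie in that group's final $U^0$. This gives the bound on $L(y)$.

When $G$ finishes, each $i\in G$ has $\phi(y_i,x_{-i})-\phi(x)\le\delta\omega_i$. Afterwards only agents of weight below $\omega_i/\Lambda$ move. By (5), each of the two terms changes by at most $2n\omega_i/\Lambda=\delta\omega_i/2$. At the end $\Delta_i\phi(x,y)\le2\delta\omega_i$, so $\Delta_ir_i(x,y)\le3\delta=\eta$. ∎

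**Step 2: one stage per agent cancels the small gains.**

By Theorem 1, each $r^h$ has a layered potential. Let $M_i^h=\max|\Delta_ir_i^h|$. For $i=1,\dots,n$ in turn, reserve a stage $h_i$ that maximizes $M_i^h$ among the stages not yet reserved. At stage $h_i$, use an $i$-pair with $\Delta_ir_i^{h_i}=-M_i^{h_i}$. At each of the other $H-n$ stages, use the pair given by Lemma 2 with $\eta=1/H$.

Switching alone to $\sigma_i=+1$ changes $J_i$ by at most
$$-M_i^{h_i}+\frac{H-n}{H}M_i^{h_i}\le0,$$
so $\sigma\equiv-1$ is a NE.

Now let $v$ be any welfare function that equals $a$ on chains and is at least $b>0$ whenever $L\ge n-\lfloor n/m\rfloor$. Comparing with $\sigma\equiv+1$, the welfare ratio of this NE is at most
$$\frac ab+\frac{n\max v}{(H-n)\,b}.\tag{6}$$
For $v_B$, take $a=B$ and $b=n-\lfloor n/m\rfloor\ge n/2$. This proves part (b).

**Step 3: an efficient design for $B=1$.**

Let $r_i^\circ(x)=1$ if $x_i$ contains no $x_j$ with $j\ne i$, and $r_i^\circ(x)=0$ otherwise. Paid agents hold distinct minimal blocks of $x$. If $r_i^\circ(y_i,x_{-i})=0$, then $y_i$ contains a minimal block of $x$, and disjoint blocks $y_i$ contain different ones. Hence
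$$\sum_ir_i^\circ(x)\le L(x),\qquad\sum_ir_i^\circ(y_i,x_{-i})\ge L(y)-L(x).\tag{7}$$
This gives (2) with $\alpha_i=1$ and $\rho=1/2$.

**Step 4: a nearly optimal design for large $B$.**

The idea is to let the other agents determine a random set of congested points, and to pay an agent for avoiding them. The set should depend only weakly on any one agent. Following [12], we achieve this by subsampling and then applying exponential weights.

Put
$$\kappa=\frac{\ln(B+1)}B,\qquad\xi=\kappa+\frac1B,\qquad\beta=\sqrt{\xi/2},\qquad q=e^{-\beta}.$$
We may assume $8\xi<1$, since otherwise there is nothing to prove. Then $\beta>\kappa$.

If $x_i=\{s,\dots,t\}$, let $\bar x_i$ be the real interval $[s,\,t+i/(n+1)]$. Different agents have different right endpoints, and $z\in\bar x_i$ implies $\lfloor z\rfloor\in x_i$. Call a set $I$ of agents *independent* if their intervals are pairwise disjoint, and let $P(I)$ be the set of their right endpoints. The empty set is independent. For $A\subseteq[n]$, define
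$$u_A(I)=\#\{j\in A:\bar x_j\cap P(I)=\emptyset\},\qquad c_A(I)=B|I|+u_A(I).$$

Let $\nu_A$ be the law of $I$ in the following experiment.

1. Form $R\subseteq A$ by keeping each agent independently with probability $1-q$.
2. Draw an independent set $I\subseteq R$ with probability proportional to $q^{c_A(I)}$.

We omit the subscript when $A=[n]$, and write $-i$ for $[n]\setminus\{i\}$. The law $\nu_{-i}$ and its point sets depend only on $x_{-i}$. The design is
$$r_i(x)=\Pr_{I\sim\nu_{-i}}\big[\bar x_i\cap P(I)=\emptyset\big].$$

**Lemma 3.** *With $\nu$ and $c$ formed from $x$, we have $\sum_i\Delta_ir_i(x,y)\ge v_B(y)-q^{-2}\,\mathbb E_\nu c$.*

*Proof.* In the experiment for $\nu$, agent $i$ is dropped with probability $q$. Conditionally on this, $R$ has the same law as in the experiment for $\nu_{-i}$. For such $R$, each weight $q^{c(I)}$ lies between $q\cdot q^{c_{-i}(I)}$ and $q^{c_{-i}(I)}$. Hence $\nu\ge q^2\nu_{-i}$ pointwise, which gives
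$$\sum_ir_i(x)\le q^{-2}\,\mathbb E_\nu u .$$

Let $T$ attain $v_B(y)$. Each real point lies in at most $B$ of the intervals $\bar y_i$, $i\in T$. Therefore
$$\sum_{i\in T}\big(1-r_i(y_i,x_{-i})\big)\le q^{-2}\sum_{i\in T}\Pr_\nu[\bar y_i\cap P(I)\ne\emptyset]\le q^{-2}B\,\mathbb E_\nu|I| .$$
Rewards are nonnegative, so the two displays give the claim. ∎

**Lemma 4.** $\displaystyle\mathbb E_\nu c\le\frac{1+1/(\beta B)}{1-\kappa/\beta}\,v_B(x)$.

*Proof.* We use the following *scan* twice. Go through a set of agents in increasing order of right endpoint. Ignore an agent whose interval contains the right endpoint of an agent already selected. Otherwise *examine* the agent, and either select or skip it. The selected set $I$ is independent. The scanned agents whose intervals miss $P(I)$ are exactly the skipped ones.

First, scan all agents and select each examined agent with probability $1/(B+1)$. An independent set $I$ is produced with probability
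$$(B+1)^{-|I|}(1+1/B)^{-u(I)}\ge e^{-\kappa c(I)},$$
where we used $(1+1/B)^B\le B+1$. Thus $\sum_Ie^{-\kappa c(I)}\le1$. By Gibbs' inequality, every law on independent sets has entropy at most $\kappa\,\mathbb Ec$.

Fix $R$, and let $c_R$ be the minimum of $c$ over independent subsets of $R$. The law of $I$ given $R$ has normalizing constant $Z\ge e^{-\beta c_R}$, so its entropy is
$$\beta\,\mathbb E[c\mid R]+\ln Z\ge\beta\big(\mathbb E[c\mid R]-c_R\big).$$
Comparing the two entropy bounds yields
$$\mathbb E[c\mid R]\le\frac{c_R}{1-\kappa/\beta}.\tag{8}$$

It remains to bound $\mathbb Ec_R$. Interval matrices are totally unimodular, so the linear relaxation of $v_B(x)$ and its dual have integral optima [15, Ch. 19]. Hence there is a set $P^\star$ of slots with
$$v_B(x)=B|P^\star|+\#\{i:x_i\cap P^\star=\emptyset\}.$$

Scan the agents whose blocks meet $P^\star$, selecting an examined agent exactly when it belongs to $R$. The output $I\subseteq R$ consists of disjoint intervals that meet $P^\star$, so $|I|\le|P^\star|$. Consequently $c_R$ is at most $v_B(x)$ plus the number of skipped agents.

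Whether an agent is examined is independent of its own membership in $R$. The expected number of skipped agents is therefore
$$\frac q{1-q}\,\mathbb E|I|\le\frac{|P^\star|}\beta\le\frac{v_B(x)}{\beta B}.$$
Averaging (8) over $R$ completes the proof. ∎

Lemmas 3 and 4 give (2) with $\alpha_i=1$ and
$$\rho=e^{-2\beta}\,\frac{1-\kappa/\beta}{1+1/(\beta B)}\ge1-2\beta-\frac\xi\beta=1-\sqrt{8\xi}.$$
This finishes the proof of Theorem 3. ∎

**Remark 3 (Static pure equilibria do not show the loss).** Let $B=1$, and let the common reward $\phi(x)$ count the blocks that contain some $x_i$. The marginal contribution of agent $i$ to $\phi$ is positive exactly when $r_i^\circ(x)=1$. In a static game with arbitrary action sets, every pure NE of $\phi$ is therefore a pure NE of $r^\circ$, and by (7) attains half the optimum. With dynamics, the same design has deterministic NEs with ratio close to $1/n$. The example in [1], which counts mixed equilibria, shows a drop from $1/2$ to $7/16$.

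## VII. CONCLUSIONS AND FUTURE WORKS

When the dynamics are unknown, a guarantee of deterministic equilibria forces a layered potential. For $n\ge3$, this multiplies the best achievable inefficiency by exactly $n$ in the worst case. In the packing game, it turns a nearly optimal guarantee into the trivial one. This is a reason to study learning methods that need smoothness alone.

Two questions remain open. For $\rho>1/5$, we have determined the trade-off only up to a factor depending on $\rho$. We also do not know whether potentials defined on whole trajectories can avoid the loss.

## APPENDIX

### A. Proof of necessity in Theorem 1

For $i\ne j$, an *$\{i,j\}$-square* is a pair $Q=(x,y)$ that agrees outside $\{i,j\}$. Define
$$\partial_Qf=f(y)-f(y_i,x_{-i})-f(y_j,x_{-j})+f(x).$$
By [16, Corollary 2.9], a finite game with payoffs $f_i$ has an exact potential if and only if $\partial_Qf_i=\partial_Qf_j$ for all $i\ne j$ and all $\{i,j\}$-squares $Q$.

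Let $r$ be stable. Draw an arc $j\to i$ if $\partial_Qr_i\ne0$ for some $\{i,j\}$-square $Q$. We use two facts about two-track environments.

*Interactions.* An $\{i,j\}$-square $Q$, used as a stage, contributes $\frac14(\partial_Qr_i)\sigma_i\sigma_j$ plus an affine function of $(\sigma_i,\sigma_j)$ to $J_i$. It does not affect the incentives of agents outside $\{i,j\}$. Exchanging $x_i$ and $y_i$ reverses the sign of $\partial_Q$.

*Removing bias.* If $i$ has an incoming arc, fix an $i$-pair with $\gamma_i=\Delta_ir_i>0$. Appending this pair or its reverse shifts the coefficient of the linear term $\sigma_i$ in $J_i$ by $\pm\gamma_i/2$, and affects no other agent's incentives. That coefficient can therefore always be brought into $[-\gamma_i,\gamma_i]$.

These facts imply that no $\{i,j\}$-square has $(\partial_Qr_i)(\partial_Qr_j)<0$. Otherwise, take many copies of it and remove the bias. One agent then strictly prefers $\sigma_i=\sigma_j$ and the other strictly prefers $\sigma_i\ne\sigma_j$, so no deterministic NE exists.

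Next, take a simple directed cycle $i_1\to\dots\to i_p\to i_1$ with $p\ge2$, reading indices modulo $p$. Choose any $\{i_{l-1},i_l\}$-squares $Q_l$ with $a_l=\partial_{Q_l}r_{i_l}\ne0$, and let $b_l=\partial_{Q_l}r_{i_{l-1}}$. We claim that
$$\prod_l|b_l/a_l|\ge1.\tag{9}$$

Suppose the product is below $1$. Choose $g_l>|b_l/a_l|$ with $\prod_lg_l=1$, and then $t_l>0$ with $t_l|a_l|=g_{l+1}t_{l+1}|a_{l+1}|$. These satisfy $t_l|a_l|>t_{l+1}|b_{l+1}|$. After perturbing and scaling, the $t_l$ are positive integers with
$$t_l|a_l|>t_{l+1}|b_{l+1}|+4\gamma_{i_l}.$$

Reverse the sign of one square if necessary, so that $\prod_la_l<0$. Use $t_l$ copies of $Q_l$ and remove the bias. The part of $J_{i_l}$ that depends on $\sigma_{i_l}$ is
$$\sigma_{i_l}\Big(\tfrac14t_la_l\,\sigma_{i_{l-1}}+\tfrac14t_{l+1}b_{l+1}\,\sigma_{i_{l+1}}+C_l\Big),\qquad|C_l|\le\gamma_{i_l}.$$
A deterministic NE must have $\sigma_{i_l}=\operatorname{sign}(a_l)\,\sigma_{i_{l-1}}$ for all $l$. Multiplying around the cycle gives $1=-1$. This proves (9).

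By (9), every $b_l$ is nonzero. The reversed cycle is thus a directed cycle witnessed by the same squares, and applying (9) to it gives equality. All the ratios are positive, so $\prod_lb_l/a_l=1$.

Consider a strongly connected component. Each of its arcs lies on a simple cycle. For $i,j$ in the component and any $\{i,j\}$-square $Q$, the numbers $\partial_Qr_i$ and $\partial_Qr_j$ therefore either both vanish or have a positive ratio. The case $p=2$ shows that this ratio does not depend on $Q$. The general case shows that the ratios multiply to $1$ around every cycle. Propagating along a spanning tree gives weights $w_i>0$ with
$$w_i\,\partial_Qr_i=w_j\,\partial_Qr_j$$
for every square within the component.

Finally, order the components $N_1,\dots,N_k$ so that arcs between components point forward. For $i\in N_l$, no arc enters $i$ from a later layer, so $\Delta_ir_i$ does not depend on the footprints of later layers. Fix those footprints arbitrarily. For each choice of the earlier footprints, the game on $N_l$ with payoffs $w_ir_i$ satisfies the criterion of [16]. Its potential defines $\phi_l$. ∎

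### B. Proof of Theorem 2(b)

Let $\theta=1/\rho-1\ge4$, and take the blocks of Section V as footprints. Define
$$g(x)=\begin{cases}L(x)-1,&L(x)<n,\\ n,&L(x)=n,\end{cases}\qquad v=\frac1\theta+g .$$
Let $r_i=r_i^\circ$ on chains and $r_i=2r_i^\circ$ elsewhere. Condition (2) with $\alpha_i=1$ reads
$$\sum_i\Delta_ir_i(x,y)\ge g(y)-1-(1+\theta)g(x).\tag{10}$$

*Case 1: $x$ is not a chain.* Then $g(x)\ge1$ and $L(x)\le g(x)+1$. By (7),
$$\sum_i\Delta_ir_i(x,y)\ge L(y)-3L(x)\ge g(y)-3g(x)-3\ge g(y)-1-5g(x).$$
This implies (10), since $\theta\ge4$.

*Case 2: $x$ is a chain.* Then $g(x)=0$ and $\sum_ir_i(x)\le1$, so it suffices to show that $\sum_ir_i(y_i,x_{-i})\ge g(y)$. If $L(y)<n$, this follows from (7).

Suppose $L(y)=n$. By (7), at most one term of the sum vanishes. If none does, the sum is at least $n$. If term $i$ vanishes, then $x_k\subseteq y_i$ for some $k\ne i$. Since $n\ge3$, there is an agent $j\notin\{i,k\}$. Its block $y_j$ is disjoint from $x_k$, so $(y_j,x_{-j})$ is not a chain and term $j$ equals $2$. The sum is again at least $n$.

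Thus (10) holds, and $\rho^\star(v)\ge\rho$ for every $D$.

For the bound on stable designs, take $m=n+1$, an integer $H\ge n+n/\epsilon$, and $D$ satisfying (4). Apply (6) with $a=1/\theta$ and $b=\max v=1/\theta+n$. This gives
$$\rho^{\rm st}(v)\le\frac1{1+n\theta}+\frac n{H-n}\le\frac\rho{\rho+n(1-\rho)}+\epsilon .\qquad∎$$
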